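# A SHORT PROOF AND A CORRECTION FOR SEQUENTIAL FIXED-WIDTH INTERVALS FROM AVERAGED STOCHASTIC APPROXIMATION UNDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Boltaeva (2026) builds a sequential fixed-width interval for a scalar parameter of a censored lifetime model from the average of Robbins–Monro iterates with gain $c/n$. Her main result asserts Chow–Robbins efficiency and limiting coverage $\gamma$ whenever $cI>1/2$, where $I$ is the Fisher information. The coverage assertion is false: the limit is $2\Phi\big(a\sqrt{1-1/(2cI)}\big)-1<\gamma$, where $2\Phi(a)-1=\gamma$. We show that the full conclusion holds, with the same recursion and stopping time, once the centre is replaced by an explicit combination of the average and the last iterate. Both results assume $cI>1/2$, local regularity of the score, and a score with continuous mean and bounded second moment on the projection interval. The proof rests on one summation by parts and needs no averaging theorem, no Anscombe theorem and no moments beyond the second. The conditional coverage theorem of that paper is true, and we reprove it as stated.

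**MSC (2020):** 62L12; 62L20; 62N02.

**Key words:** fixed-width intervals, censored data, Robbins–Monro recursion, harmonic gain, summation by parts, Wald's identity.

## 1. Introduction

A fixed-width procedure in the sense of Chow and Robbins [5] samples until an estimated standard error falls below a target. It should stop at about the best nonrandom sample size, and it should cover the parameter with the prescribed probability. Boltaeva [3] proposes such a procedure, with constant memory, for a stream of right-censored lifetimes. Her Theorem 2 derives the coverage from three hypotheses (H1)–(H3). Her main result, Corollary 1, asserts both properties under regularity assumptions and $cI>1/2$.

**That corollary is false, so it cannot be proved as printed.** Its proof applies the Polyak–Juditsky theorem [13] to the gains $g_n=c/n$. The averaging theorem concerns slower gains, with $(g_n-g_{n+1})/g_n=o(g_n)$, and $c/n$ fails this condition for every $c$. The simulations in [3] already show the resulting loss of coverage (Section 6).

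**Related work.** Stopping rules for Robbins–Monro processes go back to Sielken [16]. McLeish [12] and Glynn and Whitt [10] treat random sample sizes through functional limit theorems, while [3] uses Anscombe's theorem [1]. Stopping rules based on confidence sequences are studied in [2].

The need for slower gains in efficient averaging is well known [13, 15], and we claim no novelty for that phenomenon. Our summation by parts is the identity by which Lai and Robbins [11] relate harmonic-gain recursions to least squares. The closest precedent for our centre is Frees and Ruppert [8], who recover efficiency by fitting a line after a Robbins–Monro experiment. The centre can also be read as a Le Cam one-step estimator. Brouste and Esstafa [4] apply such a step to projected stochastic gradient descent by evaluating all the scores again at the last iterate, whereas ours needs no second pass.

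We prove the following.

**(i)** Theorem 2 of [3] holds as stated, with a second-moment identity in place of Anscombe's theorem (Theorem 2).

**(ii)** For $cI>1/2$, the whole conclusion of Corollary 1 of [3] holds for the corrected centre (5), without the fourth moment assumed there. Efficiency of the stopping time holds for every $c>0$ (Theorem 3).

**(iii)** For $cI>1/2$, the original centre has limiting coverage $2\Phi\big(a\sqrt{1-1/(2cI)}\big)-1<\gamma$ (Theorem 4).

Results (ii) and (iii) use the regularity assumptions of [3] and a condition (G) on the projection interval. Condition (G) can be replaced by strong consistency of the iterates.

Section 2 sets out the model. Section 3 studies the recursion, Section 4 the stopping time, and Section 5 the coverage. Section 6 gives a counterexample and a numerical comparison, and Sections 7 and 8 close the paper. The Appendix shows how to replace (G).

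## 2. Model, estimators, and assumptions

**Observations and score.** Lifetimes $X_i$ have density $f(\cdot;\theta_0)$ and distribution function $F(\cdot;\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\mathbb R$. They are censored by independent times $C_i$, giving i.i.d. observations $Z_i=(Y_i,\delta_i)=(X_i\wedge C_i,\mathbf 1\{X_i\le C_i\})$. Put

$$\psi(z,\theta)=\partial_\theta\log\big[f(y;\theta)^{\delta}(1-F(y;\theta))^{1-\delta}\big],\qquad M(\theta)=\mathbb E\,\psi(Z_1,\theta),$$

$$\xi_i=\psi(Z_i,\theta_0),\qquad S_n=\xi_1+\dots+\xi_n,\qquad I=\mathbb E\,\xi_1^2. \tag{1}$$

**The recursion.** Fix $c>0$, an interval $K\subset\Theta$ and a floor $\iota\in(0,I)$. As in [3], define

$$\theta_{n+1}=\Pi_K\Big[\theta_n+\frac cn\,\psi(Z_{n+1},\theta_n)\Big],\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k, \tag{2}$$

$$\hat I_n=\frac1n\sum_{i=1}^n\psi(Z_i,\bar\theta_{i-1})^2,\qquad V_n=(\hat I_n\vee\iota)^{-1}. \tag{3}$$

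Here $\Pi_K$ is the projection onto $K$. The starting values $\bar\theta_0,\theta_1\in K$ are fixed or come from an independent pilot sample. Let $\mathcal F_n$ be generated by the pilot and $Z_1,\dots,Z_n$. We abbreviate

$$b=cI,\qquad d_n=\theta_n-\theta_0,\qquad A_n=\sum_{k=1}^n d_k=n(\bar\theta_n-\theta_0). \tag{4}$$

The **corrected centre** uses only quantities that are already stored:

$$\tilde\theta_n=\bar\theta_n+\frac{V_n}{c}\,(\theta_n-\bar\theta_n). \tag{5}$$

### Regularity conditions

Each of the next four assumptions is implied by the one with the same number in [3].

**Assumption 1 (drift).** The only zero of $M$ in $K$ is $\theta_0$, and $M'(\theta_0)=-I$.

**Assumption 2 (local smoothness).** On an open interval $U_0\ni\theta_0$ we have $|\psi(z,\theta)-\psi(z,\theta')|\le L(z)|\theta-\theta'|$, with $\mathbb E L(Z_1)^2<\infty$.

**Assumption 3 (information).** $0<I<\infty$.

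**Assumption 4 (projection interval).** $K$ is compact and contains $\theta_0$ in its interior.

The recursion ranges over all of $K$, and the consistency and moment arguments of [3] tacitly use bounds there. We make this explicit.

**Condition (G).** $M$ is continuous on $K$, and $\sup_{\theta\in K}\mathbb E\,\psi(Z_1,\theta)^2<\infty$.

Condition (G) is automatic when $K\subset U_0$.

Below, $C$ without a subscript is a finite constant that may change from line to line. Write $M(\theta)=-h(\theta)(\theta-\theta_0)$, with $h(\theta_0)=I$. Under Assumptions 1–4 and (G), $h$ is continuous and has no zero on $K$. Hence, for some $\lambda>0$ and all $\theta\in K$,

$$h(\theta)\ge\lambda,\qquad \mathbb E\big(\psi(Z_1,\theta)-\xi_1\big)^2\le C(\theta-\theta_0)^2. \tag{6}$$

The second bound comes from Assumption 2 near $\theta_0$ and from (G) elsewhere.

Besides the strong law of large numbers and Slutsky's lemma, we use three textbook facts.

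- A nonnegative supermartingale converges a.s.
- A square-integrable martingale $(Q_n)$ satisfies $\mathbb E\max_{n\le m}Q_n^2\le4\,\mathbb E Q_m^2$ (Doob).
- If nonrandom weights satisfy $\max_j|u_{nj}|\to0$ and $\sum_ju_{nj}^2\to v$, then $\sum_ju_{nj}\xi_j\xrightarrow{d}\mathcal N(0,vI)$ (Lindeberg).

## 3. Asymptotic theory of the recursion

**Lemma 1 (consistency and rate).** Under Assumptions 1–4 and (G), $d_n\to0$ a.s. for every $c>0$. If $b>1/2$, then $\mathbb E d_n^2=O(1/n)$.

The supermartingale step below follows Robbins and Siegmund [14], and the induction is Chung's [7]. Exponential Lyapunov functions serve a similar purpose in [9].

**Proof.** Fix $p\in(0,2b)$. Choose $s>0$ so that $2ch(\theta)\ge p$ when $|\theta-\theta_0|\le s$. Then choose $\kappa>0$ with $2c\lambda\kappa s^2\ge p$.

Let $W(x)=e^{\kappa x^2}-1$ for $|x|\le\operatorname{diam}K$, and extend $W$ to a $C^2$ function whose second derivative is constant outside this range. Then $W$ increases with $|x|$ and $W''$ is bounded. For $\theta\in K$ and $x=\theta-\theta_0$, the two cases $|x|\le s$ and $|x|>s$ give

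$$-c\,W'(x)M(\theta)=2c\,h(\theta)\,\kappa x^2e^{\kappa x^2}\ge p\min(\kappa x^2,1)\,e^{\kappa x^2}\ge p\,W(x).$$

Projection does not increase the distance to $\theta_0$. Taylor's formula and (G) therefore yield

$$\mathbb E[W(d_{n+1})\mid\mathcal F_n]\le\Big(1-\frac pn\Big)W(d_n)+\frac{C}{n^2}. \tag{7}$$

Thus $W(d_n)+C\sum_{k\ge n}k^{-2}$ is a nonnegative supermartingale, and $W(d_n)$ converges a.s. Taking expectations in (7) and summing gives $\sum_n\mathbb E W(d_n)/n<\infty$, so the limit is zero.

If $b>1/2$, take $p>1$. Choose $B\ge C/(p-1)$ such that $\mathbb E W(d_n)\le B/n$ at some $n\ge p$. By (7),

$$\mathbb E W(d_{n+1})\le\frac Bn-\frac B{n^2}\le\frac B{n+1},$$

so the bound persists by induction. Finally, $\kappa d_n^2\le W(d_n)$. $\square$

### The linear representation

**Lemma 2 (summation by parts).** Under Assumptions 1–4, (G) and $b>1/2$,

$$n(\theta_n-\bar\theta_n)=cS_n-bA_n+r_n,\qquad\text{where}\quad\mathbb E\max_{n\le m}|r_n|=o(\sqrt m). \tag{8}$$

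**Proof.** Summation by parts gives

$$n(\theta_n-\bar\theta_n)=\sum_{k<n}k(\theta_{k+1}-\theta_k).$$

Put $\psi_k=\psi(Z_{k+1},\theta_k)$, and let $\rho_k$ be the displacement caused by the projection at step $k$. Then

$$k(\theta_{k+1}-\theta_k)=c\psi_k+k\rho_k,\qquad \psi_k=\xi_{k+1}-Id_k+\eta_k+q_k,$$

where $\eta_k=\psi_k-\xi_{k+1}-M(\theta_k)$ and $q_k=(I-h(\theta_k))d_k$. So the identity in (8) holds with

$$r_n=bd_n-c\xi_1+\sum_{k<n}(c\eta_k+cq_k+k\rho_k).$$

The term $bd_n$ is bounded and $\xi_1$ is integrable. We estimate the three sums in turn.

*Noise.* The $\eta_k$ are martingale differences, and $\mathbb E\eta_k^2=O(1/k)$ by (6) and Lemma 1. By Doob's inequality, they contribute $O(\sqrt{\log m})$.

*Nonlinearity.* By Cauchy–Schwarz, Lemma 1 and bounded convergence,

$$\mathbb E|q_k|\le\|I-h(\theta_k)\|_2\,\|d_k\|_2=o(k^{-1/2}).$$

These terms contribute $o(\sqrt m)$.

*Projection.* Take $s>0$ with $[\theta_0-2s,\theta_0+2s]\subset K$. We always have $k|\rho_k|\le c|\psi_k|$, and $\rho_k=0$ unless $|d_k|>s$ or $c|\psi_k|>ks$. Hence

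$$k|\rho_k|\le c|\psi_k|\Big(\frac{d_k^2}{s^2}+\frac{c|\psi_k|}{ks}\Big).$$

Conditioning on $\mathcal F_k$ shows that the right side has mean $O(1/k)$. These terms contribute $O(\log m)$. $\square$

The next theorem corrects Theorem 1 of [3]. It is needed only for the negative result, Theorem 4.

**Theorem 1 (limit law of the plain average).** Under Assumptions 1–4, (G) and $b>1/2$,

$$\sqrt n(\bar\theta_n-\theta_0)\xrightarrow{d}\mathcal N\Big(0,\ \frac{2b}{2b-1}\cdot\frac1I\Big).$$

**Proof.** Identity (8) reads $kd_k+(b-1)A_k=cS_k+r_k$. Both $d_k$ and $A_{k-1}/k$ are bounded by $\operatorname{diam}K$. So for $k\ge2$, with nonrandom bounds on the $O(1)$ terms,

$$\begin{aligned}
k^{b-1}A_k-(k-1)^{b-1}A_{k-1}&=k^{b-1}d_k+\big(k^{b-1}-(k-1)^{b-1}\big)A_{k-1}\\
&=k^{b-2}\big(kd_k+(b-1)A_k+O(1)\big)\\
&=k^{b-2}\big(cS_k+r_k+O(1)\big).
\end{aligned}$$

Now sum over $k$. Since $\mathbb E|r_k|=o(\sqrt k)$ and $b-\tfrac32>-1$,

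$$n^{b-1}A_n=c\sum_{j\le n}w_{nj}\xi_j+e_n,\qquad w_{nj}=\sum_{k=j}^nk^{b-2},\qquad \mathbb E|e_n|=o(n^{b-1/2}).$$

The largest weight is $w_{n1}=o(n^{b-1/2})$, and

$$\sum_{j\le n}w_{nj}^2=\sum_{k,l\le n}(kl)^{b-2}\min(k,l)\sim\frac2b\sum_{l\le n}l^{2b-2}\sim\frac{2n^{2b-1}}{b(2b-1)}.$$

By Lindeberg's theorem, $A_n/\sqrt n$ has a centred normal limit with variance $2c^2I/(b(2b-1))$. This equals $2b/((2b-1)I)$. $\square$

### The variance estimate

**Lemma 3 (consistency of the scale).** Under Assumptions 2–3, if $\theta_n\to\theta_0$ a.s., then $V_n\to1/I$ a.s.

**Proof.** We have $\bar\theta_i\to\theta_0$ a.s. So for each $t>0$, almost surely $|\psi(Z_i,\bar\theta_{i-1})-\xi_i|\le tL(Z_i)$ for all large $i$. The triangle inequality in $\mathbb R^n$ and the strong law give

$$\limsup_n\big|\hat I_n^{1/2}-I^{1/2}\big|\le t\,\|L(Z_1)\|_2\quad\text{a.s.}$$

Let $t\downarrow0$ along a sequence, and recall that $\iota<I$. $\square$

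## 4. The stopping time and its efficiency

**The rule.** Fix $\gamma\in(0,1)$ and define $a$ by $2\Phi(a)-1=\gamma$. The target sample size and the stopping time of [3] are

$$n_\varepsilon=\frac{a^2}{I\varepsilon^2},\qquad N=N_\varepsilon=\inf\{n\ge n_0:\ n\ge a^2V_n/\varepsilon^2\}. \tag{9}$$

The nonrandom warm-up $n_0=n_0(\varepsilon)$ satisfies $n_0\to\infty$ and $n_0=o(n_\varepsilon)$. Limits involving $N$ are taken as $\varepsilon\to0$.

In the notation above, the three hypotheses of [3] are:

- (H1) $\bar\theta_n-\theta_0=S_n/(nI)+R_n$;
- (H2) $\sqrt n\,R_n\to0$ a.s.;
- (H3) $V_n\to1/I$ a.s. and $0<V_n\le1/\iota$.

In this section and in Theorem 2, we use only that $V_n$ is $\mathcal F_n$-measurable and that the $\xi_i$ are i.i.d., independent of $\mathcal F_{i-1}$, with mean zero and variance $I\in(0,\infty)$.

**Proposition 1 (the stopped sum).** Under (H3):

(i) $N\le m_\varepsilon$ for a nonrandom integer $m_\varepsilon=O(n_\varepsilon)$;

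(ii) $N/n_\varepsilon\to1$ a.s. and in $L^1$;

(iii) $S_N/\sqrt{n_\varepsilon}\xrightarrow{d}\mathcal N(0,I)$.

Parts (i) and (ii) follow the argument of [5], as in [3]. Part (iii) uses a form of Wald's second identity [6].

**Proof.** (i) Take $m_\varepsilon=n_0+\lceil a^2/(\iota\varepsilon^2)\rceil$.

(ii) The definition of $N$ gives

$$IV_N\,n_\varepsilon\le N\le n_0+1+IV_{N-1}\,n_\varepsilon.$$

Since $N\ge n_0\to\infty$, we get $N/n_\varepsilon\to1$ a.s. By (i), bounded convergence applies.

(iii) Let $\nu=\lceil n_\varepsilon\rceil$. In the finite sum

$$S_N-S_\nu=\sum_i\big(\mathbf 1\{N\ge i\}-\mathbf 1\{\nu\ge i\}\big)\xi_i,$$

the coefficient of $\xi_i$ is $\mathcal F_{i-1}$-measurable. The terms are therefore orthogonal, and

$$\mathbb E(S_N-S_\nu)^2=I\,\mathbb E|N-\nu|=o(n_\varepsilon).$$

The central limit theorem for $S_\nu$ finishes the proof. $\square$

## 5. Coverage of the fixed-width interval

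Since $\varepsilon\sqrt{n_\varepsilon}=a/\sqrt I$, any centre $T_N$ and any $v>0$ satisfy

$$\sqrt{n_\varepsilon}(T_N-\theta_0)\xrightarrow{d}\mathcal N(0,v/I)\quad\Longrightarrow\quad\mathbb P\{|T_N-\theta_0|\le\varepsilon\}\to2\Phi(a/\sqrt v)-1. \tag{10}$$

**Theorem 2 (the conditional theorem of [3]).** Under (H1)–(H3), $\mathbb P\{|\bar\theta_N-\theta_0|\le\varepsilon\}\to\gamma$.

**Proof.** By (H2), $\sqrt N R_N\to0$ a.s. By (H1) and Proposition 1, (10) then applies with $v=1$. $\square$

Theorem 1 shows that (H1) and (H2) cannot both hold for the recursion (2) under our assumptions with $cI>1/2$. The corrected centre removes the need for them.

**Theorem 3 (efficient and consistent procedure).** Let Assumptions 1–4 and (G) hold. For every $c>0$, $N_\varepsilon/n_\varepsilon\to1$ a.s. and in $L^1$. If $cI>1/2$, then for every $\gamma\in(0,1)$,

$$\mathbb P\big\{\theta_0\in[\tilde\theta_{N_\varepsilon}-\varepsilon,\ \tilde\theta_{N_\varepsilon}+\varepsilon]\big\}\to\gamma.$$

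**Proof.** Lemmas 1 and 3 give (H3), so the first claim is Proposition 1(ii). For the second, substitute (8) into (5):

$$N(\tilde\theta_N-\theta_0)=V_NS_N+(1-IV_N)A_N+\frac{V_N}{c}\,r_N. \tag{11}$$

Because $N\le m_\varepsilon$, Lemmas 1 and 2 give

$$\mathbb E|A_N|\le\sum_{k\le m_\varepsilon}\mathbb E|d_k|=O(\sqrt{n_\varepsilon}),\qquad\mathbb E|r_N|=o(\sqrt{n_\varepsilon}).$$

Since $V_N\to1/I$ a.s., the last two terms of (11) are $o_P(\sqrt{n_\varepsilon})$. By Proposition 1, (10) applies with $v=1$. $\square$

**Theorem 4 (coverage of the original interval).** Under Assumptions 1–4, (G) and $cI>1/2$,

$$\mathbb P\big\{|\bar\theta_{N_\varepsilon}-\theta_0|\le\varepsilon\big\}\to2\Phi\Big(a\sqrt{1-\frac1{2cI}}\Big)-1<\gamma. \tag{12}$$

**Proof.** Let $\nu=\lceil n_\varepsilon\rceil$. With probability tending to one, $\nu/2\le N\le2\nu$. On that event, Cauchy–Schwarz gives

$$(A_N-A_\nu)^2\le|N-\nu|\sum_{\nu/2\le k\le2\nu}d_k^2.$$

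The sum has bounded mean by Lemma 1, and $|N-\nu|=o(\nu)$ a.s. Hence $A_N-A_\nu=o_P(\sqrt\nu)$. By Theorem 1, (10) applies with $v=2b/(2b-1)$. $\square$

## 6. A counterexample and the reported simulations

**The censored exponential model.** Let lifetimes and censoring times be exponential with rates $\theta_0$ and $\mu$, and put $\pi=\theta_0/(\theta_0+\mu)$. Then

$$\psi(z,\theta)=\frac\delta\theta-y,\qquad M(\theta)=\pi\Big(\frac1\theta-\frac1{\theta_0}\Big),\qquad I=\frac{\pi}{\theta_0^2}.$$

Take any compact interval $K\subset(0,\infty)$ with $\theta_0$ in its interior, and a bounded $U_0\supset K$ that stays away from zero. All the assumptions of [3], including the fourth moment, hold, and so does (G).

By Theorem 4, Corollary 1 of [3] fails in this model for every $c>1/(2I)$. For example, with $\theta_0=\mu=1$ and $c=2$, the nominal 95% interval has limiting coverage $0.834$.

**Comparison with [3].** The table sets the limit (12) beside the coverage reported for this model in Table 1 of [3], at $\gamma=0.95$.

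| $cI$ | 0.75 | 1 | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|
| limit (12) | 0.742 | 0.834 | 0.890 | 0.910 | 0.926 | 0.933 | 0.937 |
| reported in [3] | 0.75 | 0.83 | 0.88 | 0.90 | 0.92 | 0.93 | 0.93 |

The rows agree to about $0.01$, although [3] attributes the shortfall to finite samples. Those runs use the shifted gain $c/(n+50)$ and $\varepsilon=0.03$, so the comparison is only an illustration. We have run no new simulations.

## 7. Discussion and open problems

Two observations keep the proof short. First, by (8), the gap between the last iterate and the average measures the difference between the average and the efficient linear statistic $\theta_0+S_n/(nI)$. Adding the right multiple of the gap cancels that difference, so Theorem 3 never needs to solve the recursion.

Second, the floor $\iota$ bounds $N$ by a constant multiple of $n_\varepsilon$. Estimates in mean then pass directly to the stopping time, and no almost sure rate is required.

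**Open problems.** We do not treat vector parameters, coverage for $cI\le1/2$, or the speed at which coverage converges. The finite-sample behaviour of (5) also remains to be studied.

## 8. Conclusion

Under Assumptions 1–4, (G) and $cI>1/2$, the procedure of [3] stops at the right time, but its interval undercovers by the amount given in (12). Moving the centre by $V_N(\theta_N-\bar\theta_N)/c$ restores the nominal limiting coverage without further observations or storage.

## Appendix: Replacing Condition (G)

**Proposition 2 (localisation).** In Theorems 3 and 4, (G) may be replaced by the hypothesis that (2) and (3) are well defined and $\theta_n\to\theta_0$ a.s.

**Proof.** Lemma 3 still gives (H3), so Proposition 1 holds. This settles the claims about $N$.

Now let $cI>1/2$. Choose a compact interval $K'\subset K\cap U_0$ with $\theta_0$ in its interior, so that (G) holds on $K'$. Fix an integer $j$. Put $\theta'_n=\Pi_{K'}\theta_n$ for $n\le j$, and continue from time $j$ by (2) with $K'$ in place of $K$.

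Lemmas 1 and 2 hold for $(\theta'_n)$: inequality (7) holds for $n\ge j$, and the first $j$ steps change $r_n$ only by a fixed integrable amount. Theorem 1 follows for $(\theta'_n)$ as well. The proofs of Theorems 3 and 4 therefore give the same normal limits for the centres built from $(\theta'_n)$ and the original $V_n$ and $N$.

Let $\Omega_j=\{\theta_n\in K'\text{ for all }n\ge j\}$. Since $\Pi_{K'}=\Pi_{K'}\circ\Pi_K$, induction gives $\theta'_n=\theta_n$ for all $n\ge j$ on $\Omega_j$. On this event the primed and unprimed centres differ by $O(1/N)=o(n_\varepsilon^{-1/2})$ a.s.

Thus every limit point of each coverage probability lies within $\mathbb P(\Omega_j^c)$ of the asserted value. By consistency, $\mathbb P(\Omega_j^c)\to0$ as $j\to\infty$. $\square$
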